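# Worst-Case Nonmonotonicity of Sparsity in Optimal Transport with Deformed $q$-Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** The deformed $q$-entropy is a regularizer for optimal transport that connects the squared 2-norm ($q=0$) with the Shannon entropy ($q\to1$). In experiments a smaller $q$ gives a sparser plan, so $q$ has been proposed as a means of controlling sparsity. We study how badly this control can fail for arbitrary $N\times N$ cost matrices, with uniform marginals, a fixed regularization strength, and sparsity measured by exact zeros. First, for fixed $q<q'<1$, the largest possible decrease in the number of nonzero entries from $q$ to $q'$ is $(1/2+o(1))N^2$. Second, for large $N$, the fraction of nonzero entries can approximate in $L^1$ any measurable function of $q$ with values in $[0,1/4]$. Third, for large $N$ and $8\le k\le N$, the worst-case number of distinct supports with at most $kN$ entries met as $q$ varies is $k^{\Theta(N)}$. Moreover, the plan can alternate $k^{\Omega(N)}$ times between such supports and supports with at least $N^2/5$ entries.

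**Keywords:** optimal transport; entropy; sparsity; regularization path; lower bounds

## 1. Introduction

Optimal transport (OT) finds the cheapest coupling of two probability distributions. It is often solved with a convex regularizer, whose choice determines the support of the plan. The Shannon entropy makes every entry positive [1], whereas the squared 2-norm allows exact zeros [2]. Bao and Sakaue [3] connected the two by the deformed $q$-entropy and called the resulting problem $q$-DOT. They describe a trade-off in which raising $q$ speeds up the solver and lowering $q$ sparsifies the plan. Later work uses $q$ to meet budget constraints in many-to-many matching [4].

The sparsity side of this trade-off rests on experiments and on the shape of the $q$-exponential kernel, whose support shrinks with $q$. However, the dual variables also move with $q$, so the kernel alone gives no guarantee. Existing theory mainly concerns the regularization strength $\lambda$ at a fixed $q$. For regular continuous marginals and quadratic cost, there are sharp local bounds on the support as $\lambda\to0$ [5] and, at $q=0$, interior inclusions between supports [6]. In the discrete case, González-Sanz, Nutz, and Riveros Valdevenito [7] proved that at $q=0$ with uniform marginals, the supports are nested in $\lambda$ for all costs if and only if $N\le4$. Theirs is the closest earlier result.

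Exponentially long solution paths are known for the Lasso [8], minimum-cost flows [9], and Wardrop equilibria [10], where the parameter is a penalty weight or a demand. Our last construction borrows the nesting of bridge networks from Klimm and Warode [10]. The network examples choose capacities or slopes edge by edge. In $q$-DOT with uniform marginals, all entries share one regularizer and only the linear costs are free.

In this study, we ask what can be guaranteed about the support as a function of $q$. To our knowledge, this question has had no worst-case analysis. For uniform marginals on $N$ points and fixed $\lambda$, our contributions are as follows.

(i) Raising $q$ by a fixed amount can remove half of the $N^2$ entries from the support, and asymptotically no more (Theorem 1).

(ii) On any range $[0,\bar q]$ with $\bar q<1$, the plan can have prescribed densities up to $1/4$ on finitely many prescribed intervals, and only $N+O(1)$ entries elsewhere (Theorem 2).

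(iii) The worst-case number of supports along the path is $N^{\Theta(N)}$. It is $k^{\Theta(N)}$ when only supports of size at most $kN$ are counted, for $8\le k\le N$ (Theorem 3).

Section 2 gives the optimality conditions. Section 3 proves (i) and (ii), and Section 4 proves (iii). The proofs of the lemmas are collected in Appendix A.

## 2. Background

### 2.1. Preliminaries

We write $[x]_+=\max\{x,0\}$. Throughout, $\lambda>0$ is fixed and both marginals are uniform on $N$ points. For a cost matrix $D\in\mathbb R^{N\times N}$ and $q\in[0,1)$, the $q$-DOT problem [3] minimizes

$$\langle D,\Pi\rangle+\frac{\lambda}{2-q}\sum_{i,j}(\Pi_{ij}\log_q\Pi_{ij}-\Pi_{ij}),\qquad \log_q x=\frac{x^{1-q}-1}{1-q},$$

over couplings $\Pi$. Equivalently, the doubly stochastic matrix $P=N\Pi$ minimizes

$$\langle D,P\rangle+\frac{w}{2-q}\sum_{i,j}P_{ij}^{2-q},\qquad w=w(q):=\frac{\lambda N^{q-1}}{1-q}.\tag{1}$$

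The minimizer is unique. We call it the *plan* and denote its support by $S(q)$. The function $w$ is smooth and strictly increasing on $(-\infty,1)$, and $w(q)/w(q')\le N^{q-q'}$ for $q<q'$.

Adding a constant to $D$ does not change the plan. A large constant puts all entries in a range $[B,2B]$, and then $D$ is the matrix of distances between two $N$-point subsets of a metric space. Hence all examples below also occur with metric costs.

### 2.2. Potentials and Forbidden Entries

It is convenient to restrict $P$ to a set $G$ of *allowed* entries, which will always contain the support of a permutation matrix. The following lemma is a rescaled form of the primal–dual relation in [3].

**Lemma 1.** *Let $r=1/(1-q)$. A doubly stochastic matrix $P$ supported in $G$ is the plan of the restricted problem if and only if there are potentials $u,v\in\mathbb R^N$ such that*

$$P_{ij}=\big([s_{ij}]_+/w\big)^r,\qquad s_{ij}:=u_i+v_j-D_{ij},\qquad (i,j)\in G.\tag{2}$$

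*If $G$ and $D$ are symmetric, one can take $u=v$.*

We call $s_{ij}$ the *slack*. The next lemma shows that forbidden entries can be replaced by finite costs.

**Lemma 2.** *Let $\bar q<1$. Give all entries outside $G$ a common cost $B>2N(\max_G|D_{ij}|+w(\bar q))$. Then, for every $q\in[0,\bar q]$, the plan equals that of the restricted problem.*

We describe a symmetric instance as a graph on the $N$ indices. An edge allows the entries $(i,j)$ and $(j,i)$, and a loop allows $(i,i)$. For such instances we always take $u=v$. A *singleton* is an index with a loop of cost $0$. A *pair* consists of two indices joined by an edge of cost $0$.

**Example 1.** We use the star pattern that was used in [7] for the dependence on $\lambda$. Let $N=11$, $\lambda=1$, $D_{11}=-0.1$, and $D_{1j}=D_{j1}=D_{jj}=0$ for $j\ge2$. All other costs equal $1$. At $q=0$, Equation (2) holds with $P_{1j}=9/130$ and $P_{11}=4/13$. At $q=1/2$, it holds with $P_{1j}=1/10$ and $s_{11}=0.1-2/\sqrt{110}<0$. Thus, raising $q$ reduces the support from 31 entries to 30.

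## 3. Size and Location of the Nonmonotonicity

### 3.1. Largest Possible Decrease

If sparsity were monotone, the support could not become smaller as $q$ grows. Our first result determines how much smaller it can become.

**Theorem 1.** *Let $0\le q<q'<1$ and $r'=1/(1-q')$.*

*(a) For every $D$, we have $|S(q)\setminus S(q')|\le\frac12\big(1+N^{-(q'-q)r'}\big)N^2$.*

*(b) If $N^{q'-q}\ge12$, there is a $D$ with $|S(q)|=\frac12N(N+1)+1$ and $|S(q')|\le5\cdot12^{r'}N$.*

*Consequently, $\max_D\big(|S(q)|-|S(q')|\big)=(1/2+o(1))N^2$ as $N\to\infty$.*

For instance, the squared 2-norm can fill half of the matrix on an instance where $q'=0.99$ leaves $O(N)$ entries. Conversely, a plan with $o(N^2)$ entries at $q'$ forces about half of the entries to vanish at each fixed smaller $q$.

### 3.2. Prescribed Sparsity Profiles

The decrease can be repeated at locations chosen in advance.

**Theorem 2.** *Fix $q_1^-<q_1^+<\dots<q_J^-<q_J^+\le\bar q<1$ with $q_1^+>0$, where $q_1^-$ may be negative. Fix $d_1,\dots,d_J\in(0,1/4]$. There are cost matrices, one for each large $N$, such that for each fixed $q\in[0,\bar q]$, as $N\to\infty$,*

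$$|S(q)|=\begin{cases}d_jN^2+O(N)&\text{if } q\in(q_j^-,q_j^+),\\ N+O(1)&\text{if $q$ lies in none of these intervals.}\end{cases}$$

Every measurable $\psi:[0,1)\to[0,1/4]$ is an $L^1$ limit of step functions of this form with $\bar q\to1$. Dominated convergence therefore gives the following statement.

**Corollary 1.** *For every measurable $\psi:[0,1)\to[0,1/4]$, every $\varepsilon>0$, and all large $N$, some $D$ satisfies $\int_0^1\big||S(q)|/N^2-\psi(q)\big|\,dq<\varepsilon$.*

The construction needs an index whose potential first rises and then falls as $q$ grows.

**Definition 1** (Spider). A *spider* with $n\ge2$ legs and cost $c>0$ has a center and $n$ paths of three indices each. One end of each path is joined to the center by an edge of cost $c$. The other end has a loop, and so does the center. The loops and the edges inside the paths have cost $0$.

### 3.3. Proofs

**Proof of Theorem 1.** Primes denote quantities at $q'$.

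(a) Let $\rho=(w/w')^{r'}\le N^{-(q'-q)r'}$. If $s'_{ij}\le s_{ij}$, then Equation (2) gives

$$P'_{ij}\le\rho P_{ij}^{r'/r}\le\rho P_{ij}.$$

Number the rows in increasing order of $u_i'-u_i$ and the columns in increasing order of $v_j'-v_j$. If $(i,j)\in S(q)\setminus S(q')$, then $s'_{ij}<s_{ij}$. By the ordering, the same inequality holds on the whole rectangle $\{1,\dots,i\}\times\{1,\dots,j\}$.

Every doubly stochastic matrix puts mass between $i+j-N$ and $i$ on this rectangle. Hence $i+j-N\le\rho i$. Row $i$ therefore loses at most $N-(1-\rho)i$ entries, and summing over $i$ proves (a).

(b) Allow the triangle $\{(i,j):i\le j\}$ and the corner $(N,1)$. Every allowed off-diagonal entry lies on a cycle $1\to i\to j\to N\to1$, with repeated indices omitted. Averaging these cyclic permutations with the identity gives a doubly stochastic matrix $P$ that is positive on all allowed entries.

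On these entries, set $D_{ij}=-wP_{ij}^{1-q}\in[-w,0]$. By Lemma 1 with $u=v=0$, the plan at $q$ is $P$.

We show that $P'$ is banded apart from the corner. For $m+1<N$, the first $m+1$ rows send total mass $P'_{N1}\le1$ to the columns beyond $m+1$. Hence rows $m$ and $m+1$ put mass at least $1$ on the three allowed entries of $\{m,m+1\}^2$. One of these, say $(\ell,\ell')$, has value at least $1/3$, and so $s'_{\ell\ell'}\ge w'/3$.

Suppose that $s'_{ij}>0$ and $\{m,m+1\}\subseteq\{i,\dots,j-1\}$. Since $w\le w'/12$,

$$s'_{i\ell'}+s'_{\ell j}=s'_{ij}+s'_{\ell\ell'}+D_{ij}+D_{\ell\ell'}-D_{i\ell'}-D_{\ell j}\ge\frac{w'}3-2w\ge\frac{w'}6 .$$

Thus $P'_{i\ell'}+P'_{\ell j}\ge12^{-r'}$. There are $\lfloor(j-i)/2\rfloor$ disjoint choices of $\{m,m+1\}$, while row $i$ and column $j$ each have mass $1$. Therefore $j-i\le4\cdot12^{r'}+1$, which gives $|S(q')|\le5\cdot12^{r'}N$. Lemma 2 makes the costs finite. $\square$

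To prove Theorem 2, we solve the spider explicitly. Whenever we consider part of an instance in isolation, we keep the value $w$ of the whole instance.

**Lemma 3.** *Let $\chi(q)=\frac32(1-1/n)^{1-q}-2n^{q-1}-1$. The potential $U$ at the center of an isolated spider is unique and is given as follows.*

*(a) If $c\ge2w$, then $U=w/2$.*

*(b) If $(1+\chi)w<c<2w$, then all allowed entries are positive, and*

$$2U=w(1-nf)^{1-q}=2c+4wf^{1-q}-3w(1-f)^{1-q},\tag{3}$$

*where $f\in(0,1/n)$ is the unique solution of the second equality.*

*(c) If $c\le(1+\chi)w$, then $U=c-(1+\chi)w$.*

**Proof of Theorem 2.** Choose $n$ such that $\chi\ge1/4$ on $[0,\bar q]$, and note that $\chi\le1/2$. Put

$$e_j=\tfrac32w(q_j^-),\qquad c_j=e_j+(w\chi)(q_j^+).$$

For large $N$ we have $e_j<(w\chi)(q_j^+)$. Also, $w\chi$ is strictly increasing on $[0,\bar q]$, because its logarithmic derivative is $\log N+O(1)$.

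The instance consists of $J$ spiders with costs $c_j$, $M=N/2-O(1)$ pairs $\{i^+,i^-\}$, and at most one singleton. We add two kinds of edges:

- an edge of cost $0$ between any two plus indices;
- an edge of cost $e_j$ from the center of spider $j$ to $i^-$, for every $i\le M_j:=\lfloor2\sqrt{d_j}\,M\rfloor$.

All other entries are forbidden by Lemma 2.

Let $U_j$ be the center potential of spider $j$ in isolation, and let $m_j=U_j+w-e_j$. The three cases of Lemma 3 give, respectively,

$$m_j=\tfrac32\big(w(q)-w(q_j^-)\big),\qquad m_j>c_j/2-e_j>0,\qquad m_j=(w\chi)(q_j^+)-(w\chi)(q).$$

Every $q\le q_j^-$ falls under case (a), and every $q\ge q_j^+$ falls under case (c). Hence $m_j(q)>0$ exactly when $q\in(q_j^-,q_j^+)$. Moreover, for fixed $q\notin[q_j^-,q_j^+]$, we have $m_j\le-w/5$ for large $N$.

Suppose first that $q$ lies in none of the intervals. Give the spiders and the singleton their isolated potentials, and put $u_{i^+}=0$ and $u_{i^-}=w$. Every added edge has slack $0$ or $m_j\le0$. By Lemma 1, these edges carry no mass, so $|S(q)|=N+O(1)$.

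Now let $q\in(q_j^-,q_j^+)$. Consider in isolation the part formed by spider $j$ and the first $M_j$ pairs. By uniqueness of its plan, all entries between plus indices have a common value $\pi\le1/(M_j-1)$.

If $\pi=0$, every pair keeps all of its mass, so the center has potential $U_j$. In addition, some $u_{i^+}$ is nonpositive, so $u_{i^-}\ge w$. The edge from the center to $i^-$ then has slack at least $m_j>0$, a contradiction. Hence $\pi>0$. For $M_j\ge3$, it follows that $u_{i^+}=\xi:=w\pi^{1-q}/2=o(w)$ and $u_{i^-}\le w$ for all $i\le M_j$.

Extend these potentials by $u_{i^+}=-\xi$ and $u_{i^-}=w+\xi$ for $i>M_j$, and by the isolated potentials elsewhere. The remaining edges between plus indices have nonpositive slack. The added edges at any other center $j'$ have slack at most $m_{j'}+\xi<0$ for large $N$. By Lemma 1, we have found the plan of the whole instance. It has $M_j^2+O(N)=d_jN^2+O(N)$ nonzero entries. $\square$

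## 4. Number of Supports along the Deformation Path

### 4.1. Upper and Lower Bounds

Theorem 2 spends one spider on each oscillation. The next result shows that a constant number of additional indices can instead multiply the number of oscillations.

**Theorem 3.**

*(a) For every $D$ and every integer $k\ge2$, the family $\{S(q):0\le q<1\}$ contains at most $(8k)^{2N-1}$ distinct sets of size at most $kN$.*

*(b) For every nonempty open interval $I\subseteq(0,1)$, there is an $N_0$ with the following property. For all integers $N\ge N_0$ and $8\le k\le N$, there are a cost matrix $D$ and points*

$$q_1<q_1'<q_2<q_2'<\dots<q_T<q_T'\quad\text{in } I,\qquad T\ge k^{N/80},$$

*such that the sets $S(q_i)$ are distinct, $|S(q_i)|\le kN$, and $|S(q_i')|\ge N^2/5$.*

With $k=8$, the plan alternates exponentially often between linear and quadratic size. With $k=N$, the worst-case total number of supports is $N^{\Theta(N)}$. Part (a) combines the sampling argument of Clarkson and Shor [11] with the count of dual transportation vertices by Balinski and Russakoff [12]. The main work lies in part (b).

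### 4.2. Construction

Fix $q_0\in I$ and integers $K,L,M\ge2$. In this construction, $r=1/(1-q_0)>1$.

To switch an entry many times, we must cancel the increase of its slack caused by the growth of $w$. The potentials of an isolated pair can be taken to be $w/2$. We therefore need an index whose potential falls at the same rate.

**Lemma 4.** *There is an $n$, depending only on $q_0$, with the following property. For every $N$, some spider with $n$ legs is in case (b) of Lemma 3 at $q_0$, has smooth potentials near $q_0$, and satisfies $dU/dw=-1/2$ at $q_0$.*

We also need two nondecreasing functions that cross many times.

**Lemma 5.** *There are numbers $0=\alpha_1<\beta_1<\gamma_1<\eta_1<\alpha_2<\dots<\alpha_K<\beta_K=1$ such that*

$$g(s)=2\sum_{j<K}[s-\gamma_j]_+^r,\qquad h(s)=[s]_+^r+2\sum_{j<K}[s-\eta_j]_+^r$$

*satisfy $h(\alpha_j)=g(\alpha_j)$ and $h(\beta_j)>g(\beta_j)$ for all $j$.*

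We regard $g$ and $h$ as sums of $2K-2$ and $2K-1$ terms with coefficient $1$.

The instance is symmetric and has the following *blocks*:

- one pair $\{y^+,y^-\}$ for each variable $y$ among $x_0,\dots,x_L$, $a_1,\dots,a_L$, $b_1,\dots,b_L$, $z_1,\dots,z_M$;
- $2K$ copies of the spider from Lemma 4;
- singletons on the remaining indices, of which there is at least one.

Let $\bar u(q)$ be the potentials of the isolated blocks, taken to be $w/2$ on pairs and singletons.

We join the blocks by the edges in Table 1, which we call *links*. They depend on parameters $\sigma_1,\dots,\sigma_L,\theta\in[0,1]$ and a small $\delta>0$. A link $\{i,j\}$ with offset $C$ has cost $\bar u_i(q_0)+\bar u_j(q_0)+\delta C$. All other entries between blocks are forbidden.

**Table 1.** Links for $1\le\ell\le L$ and $1\le i\le M$. Links from the same index to centers use distinct spiders.

| Link | Offset | Limit slack |
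|---|---|---|
| $x_0^-$ to one singleton | $0$ | $t-x_0$ |
| $y^\pm$ to $\tilde y^\mp$, for $(y,\tilde y)=(x_{\ell-1},a_\ell),(x_{\ell-1},b_\ell),(a_\ell,x_\ell)$ | $0$ | $t\pm(y-\tilde y)$ |
| $b_\ell^\pm$ to $x_\ell^\pm$ | $0$ | $t\pm(b_\ell+x_\ell)$ |
| $a_\ell^+$ to a center, for each term $[s-\gamma]_+^r$ of $g$ | $\sigma_\ell\gamma$ | $a_\ell-\sigma_\ell\gamma$ |
| $b_\ell^+$ to a center, for each term $[s-\eta]_+^r$ of $h$ | $\sigma_\ell\eta$ | $b_\ell-\sigma_\ell\eta$ |
| $z_i^+$ to $x_L^\pm$ | $0$ | $t+z_i\pm x_L$ |
| $z_i^-$ to each of two centers | $0$ | $-z_i$ |
| $z_i^+$ to $z_j^+$, for $i<j\le M$ | $-\theta$ | $t+z_i+z_j+\theta$ |

For $t\in[0,1]$, define $q_{\delta,t}$ by $w(q_{\delta,t})=w(q_0)+\delta t$. At $q_{\delta,t}$, the potentials will differ from $\bar u(q_0)$ by approximately $\delta(t/2\pm y)$ at $y^\pm$, by $\delta t/2$ at singletons, and by $-\delta t/2$ at centers. The last column of Table 1 lists the resulting slacks divided by $\delta$. The variables will be determined by minimizing

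$$E(x,a,b,z)=\frac1{r+1}\sum_{\text{links}}[\text{limit slack}]_+^{r+1}.\tag{4}$$

### 4.3. Proofs

Let $g_\ell$ and $h_\ell$ denote $g$ and $h$ with all thresholds multiplied by $\sigma_\ell$. Level $\ell$ acts as a Wheatstone bridge that compares these two functions. The next lemma shows that the sign of its output obeys an exact rule, whatever the parameters of the other levels.

**Lemma 6.** *The function $E$ has a unique minimizer, which is continuous in $(t,\sigma,\theta)\in[0,1]^{L+2}$. All its coordinates $z_i$ have a common value $z$, and the following hold.*

*(a) If $t=0$, then $x_0=0$. If $t=1$, then $x_0>0$.*

*(b) If $x_{\ell-1}=0$, then $a_\ell=0$. If $x_{\ell-1}>0$, then $a_\ell>0$.*

*(c) $\operatorname{sgn}x_\ell=\operatorname{sgn}\big(h_\ell(a_\ell)-g_\ell(a_\ell)\big)$.*

*(d) If $x_L\ne0$, then $t+2z<0$. If $x_L=0$ and $\theta>0$, then $t+2z+\theta>0$.*

**Lemma 7.** *Fix $(t,\sigma,\theta)$. As $\delta\to0$, potentials of the instance at $q_{\delta,t}$ can be chosen so that the slack of each link, divided by $\delta$, converges to its limit slack at the minimizer of $E$.*

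**Proof of Theorem 3(b).** *Step 1: choice of the parameters.* By Lemma 6(a,b), $a_1>0$ on the compact face $t=1$ of the parameter cube. Fix $\sigma_1\in(0,1]$ such that $a_1\ge\sigma_1$ on this face.

Suppose that $\sigma_1,\dots,\sigma_\ell>0$ are fixed. Let $Z_\ell$ be the compact set of points of the cube that have these coordinates and satisfy $a_\ell\in\{\sigma_\ell\beta_1,\dots,\sigma_\ell\beta_K\}$. Since

$$(h_\ell-g_\ell)(\sigma_\ell s)=\sigma_\ell^r(h-g)(s),$$

Lemma 6(c) gives $x_\ell>0$ on $Z_\ell$.

If $\ell<L$, use Lemma 6(b) to fix $\sigma_{\ell+1}\in(0,1]$ with $a_{\ell+1}\ge\sigma_{\ell+1}$ on $Z_\ell$. If $\ell=L$, use Lemma 6(d) to fix $\theta\in(0,1]$ with $t+2z<-\theta$ on $Z_L$. Each bound holds for all values of the parameters not yet fixed, so later choices preserve it. From now on, only $t$ varies.

*Step 2: nested intervals.* Call a compact interval of values of $t$ *$\ell$-full* if its image under $a_\ell$ contains $[0,\sigma_\ell]$. By Lemma 6(a,b) and Step 1, the interval $[0,1]$ is $1$-full.

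By continuity, an $\ell$-full interval contains $K$ compact subintervals that $a_\ell$ maps exactly onto $[\sigma_\ell\alpha_j,\sigma_\ell\beta_j]$, for $j=1,\dots,K$. They are disjoint because their images are. Each contains a point with $x_\ell=0$ and a point of $Z_\ell$. For $\ell<L$, each is therefore $(\ell+1)$-full.

After $L$ rounds we have $K^L$ disjoint intervals, indexed by words $(j_1,\dots,j_L)$. On each of them, $a_\ell\in[\sigma_\ell\alpha_{j_\ell},\sigma_\ell\beta_{j_\ell}]$ for all $\ell$. In each interval choose a *sparse point*, where $t+2z+\theta<0$, and a *dense point*, where $x_L=0$ and hence $t+2z+\theta>0$.

*Step 3: return to the transport problem.* Only finitely many values of $t$ have been chosen. By Lemma 7, we can take $\delta$ so small that $q_{\delta,1}\in I$ and, at all these values, every nonzero limit slack has the sign of the true slack.

At a dense point, all $M(M-1)$ entries between the indices $z_i^+$ are positive. At a sparse point, they all vanish. The blocks allow at most $3N$ entries, so the support at a sparse point has size at most

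$$3N+2\big(1+(4K+5)L+4M\big).\tag{5}$$

Different sparse points have different supports. Indeed, suppose their words satisfy $j_\ell<j'_\ell$. Then the limit slack $a_\ell-\sigma_\ell\gamma_{j_\ell}$ is negative at the first point and positive at the second.

Order the intervals from left to right, and take sparse and dense points from them alternately. This gives the required sequence with $T=\lfloor K^L/2\rfloor$.

*Step 4: sizes.* Take

$$M=\lceil0.45N\rceil,\qquad L=\lceil N/70\rceil,\qquad K=\min\Big\{k,\Big\lfloor\frac{N}{200(3n+1)}\Big\rfloor\Big\}.$$

The following estimates hold once $N$ is large in terms of $n$.

- The construction needs $2(3L+1+M)+2K(3n+1)+1\le N$ indices.
- The bound (5) is at most $7N+kN/8\le kN$.
- We have $M(M-1)\ge N^2/5$.
- We have $K\ge k^{0.9}$, and hence $T\ge k^{N/80}$.

Lemma 2 makes the costs finite. $\square$

**Proof of Theorem 3(a).** By Lemma 1, every support has the form $\{(i,j):u_i+v_j>D_{ij}\}$. Choose potentials for each of the finitely many supports, and lower $u$ slightly so that no slack is zero. We may then perturb $D$, without changing these sets, so that no cycle of the complete bipartite graph has alternating cost sum zero.

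Normalize $u_1=0$. Each support now corresponds to a cell of the arrangement of hyperplanes $s_{ij}=0$ in $\mathbb R^{2N-1}$. The normals span this space, so the closure of the cell has a vertex. At that vertex, the edges with zero slack form a spanning tree, and the edges with positive slack belong to the support. A vertex meets at most $2^{2N-1}$ cells. It thus suffices to bound the number $V$ of vertices with at most $kN$ positive slacks.

Keep each edge independently with probability $1/k$. Say that a vertex *survives* if its tree is kept and none of its edges with positive slack is kept. Each of the $V$ vertices survives with probability at least

$$k^{-(2N-1)}(1-1/k)^{kN}\ge k^{-(2N-1)}4^{-N}.$$

Consider distinct survivors $(u,v)$ and $(u',v')$, with trees $\mathcal T$ and $\mathcal T'$. Label row $i$ by $u_i-u_i'$ and column $j$ by $v_j'-v_j$. Along an edge of $\mathcal T$, the row label is at least the column label. Along an edge of $\mathcal T'$, the reverse holds.

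The labels are not all equal. Let $W$ be the set of rows and columns with the largest label. The edges of $\mathcal T'$ at rows in $W$ stay inside $W$, so there are at most $|W|-1$ of them. The edges of $\mathcal T$ at rows outside $W$ stay outside $W$, so there are at most $2N-|W|-1$ of them. Thus $\mathcal T$ has at least $|W|$ edges at rows in $W$.

Distinct survivors therefore have distinct sequences of row degrees. These are sequences of $N$ positive integers with sum $2N-1$, of which there are $\binom{2N-2}{N-1}\le4^{N-1}$. Taking expectations gives $V\le(4k)^{2N-1}$, and the claim follows. $\square$

**Remark 1.** These results count exact zeros for designed costs, so they are consistent with the experiments on Gaussian samples in [3]. The entries that switch may carry little mass. In Theorem 3(b), we give no lower bound on $\delta$, and the oscillations may occupy a very short part of $I$. We do not determine the best constant in the exponent of Theorem 3, nor whether $1/4$ is optimal in Theorem 2. By Theorem 1, the latter constant cannot exceed $1/2$.

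## Appendix A. Deferred Proofs

### Appendix A.1. Proof of Lemma 1

The objective (1) is convex and continuously differentiable, and the constraints are linear. Hence optimality is equivalent to the existence of $u,v$ with $D_{ij}+wP_{ij}^{1-q}\ge u_i+v_j$ on $G$, with equality where $P_{ij}>0$. This is Equation (2). In the symmetric case, $P$ is symmetric by uniqueness. Thus $(v,u)$ also satisfies these conditions, and so does the average of $(u,v)$ and $(v,u)$. $\square$

### Appendix A.2. Proof of Lemma 2

Suppose that the plan $P$ is positive at an entry outside $G$. Let $Q$ be a permutation matrix supported in $G$. Since $Q-P$ has zero row and column sums, that entry lies on a cycle of length at most $2N$ along which $Q-P$ alternates in sign.

A small move along this cycle toward $Q$ is feasible and increases only entries of $G$. The directional derivative of (1) is at most $-B+2N(\max_G|D_{ij}|+w)<0$, contradicting optimality. $\square$

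### Appendix A.3. Proof of Lemma 3

For $f\in[0,1/n]$, give the successive edges of each leg, starting at the center, the values $f,1-f,f$. Give its loop the value $1-f$ and the central loop the value $1-nf$. This matrix is doubly stochastic.

Number the indices of a leg $1,2,3$ from the center. Equation (2) holds inside the leg with

$$u_3=\tfrac w2(1-f)^{1-q},\qquad u_2=wf^{1-q}-u_3,\qquad u_1=w(1-f)^{1-q}-u_2 .$$

The remaining conditions are

$$2U\le w(1-nf)^{1-q},\qquad 2U\le2c+4wf^{1-q}-3w(1-f)^{1-q},$$

with equality in the first if $f<1/n$ and in the second if $f>0$.

On $[0,1/n]$, the function

$$\tfrac w2\big[(1-nf)^{1-q}-4f^{1-q}+3(1-f)^{1-q}\big]$$

decreases strictly from $2w$ to $(1+\chi)w$. Thus the conditions hold with $f=0$ in case (a) and with $f=1/n$ in case (c). In case (b), they hold at the unique $f$ where this function equals $c$.

In every case the center has a positive loop or is connected to one by positive entries. Hence the plan determines $U$. $\square$

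### Appendix A.4. Proof of Lemma 4

Choose $n$ such that

$$4n^{q_0-1}(1+\log n)-3(1-1/n)<-1.$$

Then $1+\chi(q_0)>0$, so every $f\in(0,1/n)$ arises in case (b) at $q_0$ for some $c>0$. With this $c$ fixed, the implicit function theorem shows that $f$ and the potentials are smooth near $q_0$.

Regard $q$ as a function of $w$. For fixed $s\in(0,1]$, the derivative of $ws^{1-q}$ with respect to $w$ at $q_0$ is

$$\omega(s)=s^{1-q_0}\big(1+\kappa\log(1/s)\big),\qquad \kappa=\frac1{r+\log N}\in(0,1).$$

Differentiate both expressions for $2U$ in Equation (3) and eliminate $df/dw$. This gives

$$2\frac{dU}{dw}=\frac{A_1\,\omega(1-nf)+A_2\,\big(4\omega(f)-3\omega(1-f)\big)}{A_1+A_2},$$

where $A_1=4f^{-q_0}+3(1-f)^{-q_0}$ and $A_2=n(1-nf)^{-q_0}$.

Since $q_0>0$, the right side tends to $\omega(1)=1$ as $f\to0$. As $f\to1/n$, it tends to $4\omega(1/n)-3\omega(1-1/n)<-1$. It therefore equals $-1$ for some $f$. $\square$

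### Appendix A.5. Proof of Lemma 5

Start with $H(s)=[s]_+^r$, $\alpha_1=0$, and $\beta_1=1$. Suppose that $\beta_j$ has been chosen and that $H(s)\sim s^r$ as $s\to\infty$.

Choose $\gamma_j>\beta_j$ and subtract $2[s-\gamma_j]_+^r$ from $H$. Now $H(s)\sim-s^r$, so $H(\eta_j)<0$ for some $\eta_j>\gamma_j$. Next add $2[s-\eta_j]_+^r$. This preserves $H(\eta_j)<0$ and restores $H(s)\sim s^r$. Hence $H$ has a zero $\alpha_{j+1}>\eta_j$ and is positive at some $\beta_{j+1}>\alpha_{j+1}$.

New terms do not change $H$ at earlier points, and at the end $H=h-g$. By homogeneity, we may divide all the chosen numbers by $\beta_K$. $\square$

### Appendix A.6. Proof of Lemma 6

Let $\varphi(s)=[t+s]_+^r-[t-s]_+^r$. For $t\ge0$, this function is odd and strictly increasing.

The second and third rows of Table 1 contribute to $E$ a strictly convex function, with derivative $\varphi$, of each of the forms

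$$x_{\ell-1}-a_\ell,\qquad x_{\ell-1}-b_\ell,\qquad a_\ell-x_\ell,\qquad b_\ell+x_\ell.\tag{A1}$$

These four forms vanish together only if all four variables vanish. For fixed $x_L$, the sixth and seventh rows together are strictly convex in each $z_i$.

Moreover, $(r+1)E$ is at least the sum of $|s|^{r+1}$ over all forms $s$ in (A1) and all $s=z_i$. Thus $E$ has a unique minimizer, which is bounded uniformly in the parameters and hence continuous in them. By symmetry, all $z_i$ are equal.

Define

$$F_{\ell-1}=\varphi(x_{\ell-1}-a_\ell)+\varphi(x_{\ell-1}-b_\ell)\quad(1\le\ell\le L),$$

$$F_L=M\big([t+z+x_L]_+^r-[t+z-x_L]_+^r\big).$$

The stationarity conditions in $x,a,b$ are $F_0=[t-x_0]_+^r$ and

$$\begin{aligned}
\varphi(x_{\ell-1}-a_\ell)&=\varphi(a_\ell-x_\ell)+g_\ell(a_\ell),\\
\varphi(x_{\ell-1}-b_\ell)&=\varphi(b_\ell+x_\ell)+h_\ell(b_\ell),\\
F_\ell&=\varphi(a_\ell-x_\ell)-\varphi(b_\ell+x_\ell).
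\end{aligned}\tag{A2}$$

They imply

$$x_{\ell-1}F_{\ell-1}=\sum_s s\varphi(s)+a_\ell g_\ell(a_\ell)+b_\ell h_\ell(b_\ell)+x_\ell F_\ell,\tag{A3}$$

where $s$ runs over the four forms in (A1).

The functions $g_\ell$ and $h_\ell$ are nonnegative and vanish on $(-\infty,0]$, and $x_LF_L\ge0$. By downward induction, every term in (A3) is nonnegative, so $x_\ell F_\ell\ge0$ for all $\ell$.

If $x_{\ell-1}F_{\ell-1}=0$, all four forms vanish, and therefore $x_{\ell-1}=a_\ell=F_{\ell-1}=0$. In particular, $x_\ell=0$ implies $F_\ell=0$ for every $\ell$, the case $\ell=L$ being immediate from the definition.

(a) At $t=0$, we have $x_0F_0=x_0[-x_0]_+^r\le0$, so $x_0=0$. At $t=1$, the inequality $x_0\le0$ would give $F_0>0$. This is impossible both for $x_0<0$ and for $x_0=0$.

(c) Subtracting the first two equations of (A2) gives

$$g_\ell(a_\ell)-h_\ell(b_\ell)=\varphi(x_{\ell-1}-a_\ell)-\varphi(x_{\ell-1}-b_\ell)-F_\ell .$$

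If $x_\ell>0$, then $F_\ell\ge0$, and the third equation gives $a_\ell\ge b_\ell+2x_\ell>b_\ell$. Hence $g_\ell(a_\ell)<h_\ell(b_\ell)\le h_\ell(a_\ell)$. If $x_\ell<0$, all these inequalities are reversed. If $x_\ell=0$, they are all equalities.

(b) The first assertion was shown above. For the second, suppose that $a_\ell\le0$. Then $g_\ell(a_\ell)=h_\ell(a_\ell)=0$, so $x_\ell=0$ by (c). The first equation of (A2) now gives $x_{\ell-1}=2a_\ell\le0$.

(d) Stationarity in $z_i$ reads

$$[t+z+x_L]_+^r+[t+z-x_L]_+^r+(M-1)[t+2z+\theta]_+^r=2[-z]_+^r .$$

Suppose that $x_L\ne0$ and $t+2z\ge0$. Then $t+z\ge[-z]_+$. Since $r>1$, the first two terms sum to more than $2(t+z)^r$, a contradiction.

Suppose instead that $x_L=0$, $\theta>0$, and $t+2z+\theta\le0$. Then $-z>[t+z]_+$, so the left side is smaller than the right side. This is again a contradiction. $\square$

### Appendix A.7. Proof of Lemma 7

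Write $r_\delta$, $w_\delta$, and $\bar u_\delta$ for the values at $q_{\delta,t}$, so that $r_\delta\ge r$ and $r_\delta\to r$. Consider the convex function

$$\Psi(u)=\frac1{2(r_\delta+1)}\sum_{(i,j)\in G}[u_i+u_j-D_{ij}]_+^{r_\delta+1}-w_\delta^{r_\delta}\sum_iu_i .$$

Its gradient vanishes exactly when the matrix in Equation (2) has unit row sums. By Lemma 1, any minimizer is a vector of potentials.

Let $\Psi_0$ be $\Psi$ without the link terms. It is minimized at $\bar u_\delta$. Let $Y\subset\mathbb R^N$ consist of the vectors that have opposite values on the two indices of each pair and vanish elsewhere. We identify $Y$ with the space of variables of $E$. The function $\Psi_0$ is invariant under translations by $Y$.

At $q_0$, all slacks inside blocks are positive. Hence $\Psi_0$ is smooth in $(u,q)$ near $(\bar u(q_0),q_0)$. Its Hessian form in a direction $\xi$ is a positive combination of $(\xi_i+\xi_j)^2$ over the allowed entries inside blocks. Since spiders and singletons are connected and have loops, its kernel is exactly $Y$. Thus there is a $c_0>0$ such that, for $\xi$ in any bounded set and small $\delta$,

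$$\Psi_0(\bar u_\delta+\delta\xi)-\Psi_0(\bar u_\delta)\ge c_0\delta^2\operatorname{dist}(\xi,Y)^2 .$$

At $\bar u_\delta+\delta\xi$, the slack of a link $\{i,j\}$ with offset $C$, divided by $\delta$, converges to

$$t\,\frac{d(\bar u_i+\bar u_j)}{dw}\Big|_{q_0}+\xi_i+\xi_j-C .$$

For $\xi\in Y$, this is the limit slack in Table 1, by Lemma 4. The link terms of $\Psi$ therefore equal $\delta^{r_\delta+1}E_\delta(\xi)$, where $E_\delta\ge0$ converges locally uniformly to a continuous extension of $E$. For bounded $\xi$ and small $\delta$, we obtain

$$\Phi_\delta(\xi):=\frac{\Psi(\bar u_\delta+\delta\xi)-\Psi_0(\bar u_\delta)}{\delta^{r_\delta+1}}\ge c_0\delta^{1-r}\operatorname{dist}(\xi,Y)^2+E_\delta(\xi),$$

and $\Phi_\delta=E_\delta$ on $Y$.

Let $\xi^*\in Y$ be the minimizer of $E$, and fix $\varepsilon>0$. We claim that $\Phi_\delta>\Phi_\delta(\xi^*)$ on the sphere $\|\xi-\xi^*\|=\varepsilon$ for all small $\delta$. Otherwise, violating points would have a limit point as $\delta\to0$. Because $\delta^{1-r}\to\infty$, this point would lie in $Y$. It would then be a second minimizer of $E$, contradicting Lemma 6.

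By convexity, $\Phi_\delta$ has a global minimizer within distance $\varepsilon$ of $\xi^*$. Since $\varepsilon$ is arbitrary, the lemma follows. $\square$
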